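# On Backfiring Alertness Campaigns in the Networked SIV Epidemic Model with Polar Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether raising the alertness of one community can increase the endemic infection level of that same community. We use the susceptible-infected-vigilant (SIV) model with polar opinions of Xu and Ishii, with strongly connected physical and social layers, and we assume that concern never reduces protection. The answer depends on *toggle cycles*, which are directed cycles that switch layers a positive multiple of four times. If there is none, then for all weights there is at most one endemic equilibrium, and no campaign in a single community raises its endemic infection level. If there is one, then suitable weights, including self-weights, produce two stable endemic equilibria. Other weights make a campaign of prescribed intensity multiply the infection level of a suitable target by an arbitrarily large factor. This converse assumes that each community responds to first order to small concern and could sustain the epidemic alone. If both layers are also bidirectional, either no community can be harmed by its own campaign, or each one can for suitable weights. A bidirectional physical layer makes the criterion testable in polynomial time.

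## I. Introduction

The classical networked SIS model has a simple equilibrium structure. Above the epidemic threshold there is exactly one endemic equilibrium [1], and by monotonicity, improved protection in one community cannot increase infection anywhere.

Recent models let protection depend on opinions that travel through a social network. She et al. [2] coupled SIS dynamics with cooperative and antagonistic opinions. Xu and Ishii [3] coupled an SIV epidemic with the polar opinion dynamics of [4], allowing the disease and the opinions to use different graphs. They gave a sufficient stability condition involving the endemic equilibrium itself, observed uniqueness in simulations, and asked for conditions that guarantee it. They also introduced an alertness parameter and showed numerically that raising it in selected communities can suppress an epidemic. For the SIS counterpart, [5] gives sufficient conditions for existence and stability, together with intervention strategies.

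Less regular behavior is known in other models. Higher-order transmission can make a healthy and an endemic state stable together [6]. Contact adaptation [7] and local awareness on heterogeneous networks [8] can have paradoxical effects on the total epidemic size. To our knowledge, it has not been asked which pairs of physical and social graphs allow a campaign to harm its own target. The question is natural for the model of [3], where an administration can alert its own residents but cannot stop the alarm from spreading.

Our approach draws on several earlier ideas. Positive feedback cycles are necessary for multiple equilibria, as conjectured by Thomas and proved by Soulé [9]; see [10] for related determinant criteria. That rule cannot give uniqueness here, because every cycle within one layer is already positive. We use M-matrices to remove the effect of these cycles. A related link between cycle lengths and the stability of M-matrix powers appears in [11]. Our constructions use mutual inhibition, as in the genetic toggle switch [12], and the saturated equilibria of population dynamics [13].

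This work makes three contributions. First, for monotone responses, we prove that the absence of toggle cycles excludes both backfiring and multiple endemic equilibria, with no smallness condition on the feedback. Second, we prove the converse for every fixed set of communities satisfying a nondegeneracy assumption, by varying only the network weights. Finally, we reduce the criterion to a cut condition when the physical layer is bidirectional, and obtain an all-or-nothing law when both layers are.

Section II states the model and the problem. Section III contains the results and their proofs. Section IV gives a four-community example, and Section V concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-one vector, $e_i$ for the $i$-th unit vector, and $\rho(\cdot)$ for the spectral radius. Vector inequalities are entrywise, so $x>0$ means that every entry is positive. Paths and cycles repeat no vertices, and "disjoint" means vertex-disjoint. An equilibrium is called *stable* if its Jacobian has spectral radius less than one, which implies local exponential stability.

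## II. Modelling and Problem Formulation

There are $n\ge2$ communities, linked by a physical digraph $\mathcal G_D$ and a social digraph $\mathcal G_O$ on $[n]$. An edge $j\to i$, with $j\ne i$, means that $j$ influences $i$. Self-weights are always allowed and are not counted as edges.

### A. Epidemic Dynamics

Let $x_i$, $v_i$ and $s_i=1-x_i-v_i$ be the infected, vigilant and susceptible proportions of community $i$, and let $o_i\in[0,1]$ be its level of concern. With $+$ denoting the next time step, the epidemic of [3] follows

$$
\begin{aligned}
x_i^+&=(1-\delta_i)x_i+s_i(Bx)_i,\\
v_i^+&=v_i+\delta_ix_i+\theta_i(o_i)s_i-\gamma_i(o_i)v_i .
\end{aligned}\tag{1}
$$

Here $B=[\beta_{ij}]$ contains the infection rates and $\Delta=\operatorname{diag}(\delta_i)$ the recovery rates. Vigilance is acquired at rate $\theta_i$ and lost at rate $\gamma_i$. The steady susceptible proportion of an uninfected community with opinion $o$ is

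$$
\sigma_i(o)=\frac{\gamma_i(o)}{\gamma_i(o)+\theta_i(o)} .
$$

### B. Opinion Dynamics with Alertness

Let $W=[w_{ij}]$ be row stochastic and let $L=I-W$. The opinions follow the polar model with stubborn positives and alertness $\tau\in[0,1)^n$ from [3, Sec. IV-D]:

$$
o_i^+=\tau_i+(1-\tau_i)\Big(\phi_ix_i+(1-\phi_i)\big[o_i-(1-o_i)(Lo)_i\big]\Big).\tag{2}
$$

The uncontrolled model has $\tau=0$. A *campaign in community $b$* increases $\tau_b$. An equilibrium $z=(x,v,o)$ is *endemic* if $x\neq0$. With opinion range $[0,1]$ and the monotone responses assumed below, the reproduction number of [3] is

$$
R_o^V=\rho\big(I-\Delta+\operatorname{diag}(\sigma_i(0))B\big).
$$

### C. Problem Statement

We fix the local data $\delta_i,\phi_i,\theta_i,\gamma_i$ and regard the weights as unknown. For which pairs $(\mathcal G_D,\mathcal G_O)$ is it guaranteed that a campaign in $b$ does not increase the endemic value of $x_b$? We will show that the following notion decides both this question and that of uniqueness.

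**Definition 1.** Consider a directed cycle of distinct communities in which each edge is taken from a specified layer. A *switch* is a community whose incoming and outgoing edges on the cycle come from different layers. The cycle is a *toggle cycle* if its number of switches is a positive multiple of four.

## III. Analysis of the SIV-Opinion Model with Alertness

### A. Well-Posedness

The first two assumptions hold throughout.

**Assumption 1.** Both $\mathcal G_D$ and $\mathcal G_O$ are strongly connected.

**Assumption 2.** For all $i$, we have $\delta_i\in(0,1]$ and $\phi_i\in(0,1)$. The functions $\theta_i,\gamma_i:[0,1]\to[0,1]$ are $C^1$, with $\theta_i$ nondecreasing and $\gamma_i$ nonincreasing. Moreover, $\theta_i(1)<1$, $\gamma_i>0$ on $[0,1)$, and $\gamma_i+\theta_i>0$ on $[0,1]$.

The third is needed only for the converse results. It says that each community reacts to small concern and could sustain the epidemic with an allowed internal infection rate.

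**Assumption 3.** For all $i$, we have $\sigma_i'(0)<0$ and $\delta_i/\sigma_i(0)<1-\theta_i(1)$.

The responses $\theta_i(o)=0.2+0.3o$ and $\gamma_i(o)=0.4-0.4o$ used in [3] satisfy these requirements whenever $0<\delta_i<1/3$.

Let $\mathcal W$ be the compact convex set of nonnegative pairs $(B,W)$ such that $\sum_j\beta_{ij}\le1-\theta_i(1)$, $W\mathbf 1=\mathbf 1$, and each off-diagonal entry $(i,j)$ vanishes unless $j\to i$ is an edge of the corresponding layer. Weights in $\mathcal W$ are *admissible* if every edge has positive weight. Admissible weights are dense in $\mathcal W$.

For weights in $\mathcal W$, the compact convex set

$$
\Omega=\{(x,v,o):x\ge0,\ v\ge0,\ x+v\le\mathbf 1,\ 0\le o\le\mathbf 1\}
$$

is invariant, as in [3]. Indeed, $x_i^+$, $v_i^+$ and $s_i^+=(1-(Bx)_i-\theta_i)s_i+\gamma_iv_i$ are nonnegative, and the square bracket in (2) equals $o_i^2+(1-o_i)(Wo)_i\in[0,1]$. All equilibria below are taken in $\Omega$.

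### B. Equilibria of the Coupled Model

Call an equilibrium *saturated* if $\rho(I-\Delta+\operatorname{diag}(s)B)\le1$. This property is preserved under limits of weights and equilibria.

**Lemma 1.** *Let $(B,W)\in\mathcal W$. A saturated equilibrium exists. Every equilibrium satisfies $s>0$, $o<\mathbf 1$, and*

$$
\delta_ix_i=s_i(Bx)_i,\tag{3}
$$

$$
\gamma_i(o_i)v_i=\delta_ix_i+\theta_i(o_i)s_i,\tag{4}
$$

$$
(1-\phi_i)(Lo)_i+\phi_i\frac{o_i-x_i}{1-o_i}=\frac{\tau_i}{1-\tau_i}.\tag{5}
$$

*For admissible weights, every endemic equilibrium has $x>0$ and is saturated. If in addition $\tau=0$, an endemic equilibrium exists if and only if $R_o^V>1$.*

*Proof.* Equations (3) and (4) restate (1). By (3), $x_i<1$, and then (2) gives $o_i<1$. If $s_i=0$, then $x_i=0$ and $v_i=1$, so (4) contradicts $\gamma_i(o_i)>0$. Rearranging (2) and dividing by $(1-\tau_i)(1-o_i)$ gives (5). We record that (4) is equivalent to

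$$
s_i=\sigma_i(o_i)-\mu_ix_i,\qquad \mu_i=\frac{\gamma_i(o_i)+\delta_i}{\gamma_i(o_i)+\theta_i(o_i)}>0,\tag{6}
$$

and that $\sigma_i$ is nonincreasing.

For admissible weights and $h\in(0,1)$, replace $Bx$ in (1) by $B((1-h)x+h\mathbf 1)$. The modified map preserves $\Omega$, so it has a fixed point by Brouwer's theorem. There $s>0$ as above. Hence $x>0$ and $(I-\Delta+\operatorname{diag}(s)B)x\le x$, so this matrix has spectral radius at most one. Letting $h\to0$ along a subsequence gives a saturated equilibrium. Density extends the conclusion to all of $\mathcal W$.

For admissible weights, (3) makes an endemic $x$ a nonnegative eigenvector of the irreducible matrix $I-\Delta+\operatorname{diag}(s)B$. Thus $x>0$ and the spectral radius is one. Since $s_i<\sigma_i(0)$ by (6), it follows that $R_o^V>1$.

Conversely, let $\tau=0$. Equation (5) at a largest opinion gives

$$
\max_io_i\le\max_ix_i.\tag{7}
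$$

An equilibrium with $x=0$ therefore has $s_i=\sigma_i(0)$ for all $i$, and it is not saturated when $R_o^V>1$. ∎

### C. Networks without Toggle Cycles

By an *M-matrix* we mean a matrix with nonpositive off-diagonal entries that maps some positive vector to a positive vector. Such a matrix has positive principal minors and a nonnegative inverse [14, Ch. 6, Thm. 2.3].

**Lemma 2.** *Suppose that there is no toggle cycle. Let $M$ and $N$ be M-matrices whose off-diagonal entries $(i,j)$ vanish unless $j\to i$ is an edge of $\mathcal G_D$ and $\mathcal G_O$, respectively. Let $C$ and $E$ be nonnegative diagonal matrices. Then*

$$
Z=\begin{bmatrix}M&C\\-E&N\end{bmatrix}
$$

*has positive determinant.*

*Proof.* Form a digraph from a copy of $\mathcal G_D$ on vertices $i^D$ and a copy of $\mathcal G_O$ on vertices $i^O$, and add the *rungs* $i^D\to i^O$ and $i^O\to i^D$. Call the rungs $i^O\to i^D$ *negative*. Call a cycle *mixed* if it visits both copies, or equivalently if it contains a negative rung.

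We first show that every mixed cycle has an odd number of negative rungs. Otherwise, take a shortest mixed cycle with an even number $m$ of them. Suppose that it contains both $i^D$ and $i^O$, and that these are not consecutive. Closing its two arcs between these vertices with the two rungs at $i$ gives two shorter mixed cycles. Together they have $m+1$ negative rungs, so one of them has an even number, contrary to minimality.

Thus the two copies of a community are consecutive whenever both occur. Contracting the rungs now gives a cycle of distinct communities with $2m$ switches. This is a toggle cycle, a contradiction.

Next, expand $\det Z$ over permutations. An off-diagonal entry $Z_{pq}$ can be nonzero only if $q\to p$ is an edge. A permutation cycle $\mathcal C$ of length at least two contributes, including its sign, the factor

$$
f(\mathcal C)=-\prod_{(q\to p)\in\mathcal C}(-Z_{pq}).
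$$

We have $-Z_{pq}\le0$ on negative rungs and $-Z_{pq}\ge0$ on all other edges. Hence $f(\mathcal C)\ge0$ for every mixed cycle. Grouping the permutations by their family $\mathcal F$ of mixed cycles gives

$$
\det Z=\sum_{\mathcal F}\det M_{\mathcal F}\,\det N_{\mathcal F}\prod_{\mathcal C\in\mathcal F}f(\mathcal C).
$$

Here $M_{\mathcal F}$ and $N_{\mathcal F}$ are the principal submatrices on the vertices not covered by $\mathcal F$, and an empty determinant equals one. All terms are nonnegative, and the term $\mathcal F=\emptyset$ is positive. ∎

We can now prove the first main result. It also covers the public health interventions of [3], which raise $\theta_b$ and lower $\gamma_b$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that there is no toggle cycle. For all admissible weights and all $\tau\in[0,1)^n$, the following hold.*

*(a) There is at most one endemic equilibrium.*

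*(b) Change the data of one community $b$ to $\tilde\tau_b\in[\tau_b,1)$, $\tilde\theta_b\ge\theta_b$ and $\tilde\gamma_b\le\gamma_b$, preserving Assumption 2 and admissibility. If the new system has an endemic equilibrium $\tilde z$, then the original system has an endemic equilibrium $z$, and $\tilde x_b\le x_b$.*

*Proof.* Let $\tilde z$ be as in (b), and let $z$ be any saturated equilibrium of the original system. Put $\xi=\tilde x-x$ and $\omega=\tilde o-o$. Subtracting the two versions of (4) gives

$$
s_i-\tilde s_i=\mu_i\xi_i+\frac{[\tilde\theta_i(\tilde o_i)-\theta_i(o_i)]\tilde s_i-[\tilde\gamma_i(\tilde o_i)-\gamma_i(o_i)]\tilde v_i}{\gamma_i(o_i)+\theta_i(o_i)} .
$$

Add and subtract $\theta_i(\tilde o_i)$ and $\gamma_i(\tilde o_i)$ in the respective brackets. By monotonicity,

$$
s_i-\tilde s_i=\mu_i\xi_i+\nu_i\omega_i+q_i,\tag{8}
$$

where $\nu_i\ge0$, $q_b\ge0$, and $q_i=0$ for $i\ne b$.

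Since $(o_i-x_i)/(1-o_i)=(1-x_i)/(1-o_i)-1$, subtracting the two versions of (5) gives

$$
-E\xi+N\omega=\alpha e_b,\qquad\alpha\ge0,\tag{9}
$$

where

$$
E=\operatorname{diag}\Big(\frac{\phi_i}{1-\tilde o_i}\Big),\qquad
N=\operatorname{diag}(1-\phi_i)L+\operatorname{diag}\Big(\frac{\phi_i(1-x_i)}{(1-o_i)(1-\tilde o_i)}\Big).
$$

The matrix $N$ is an M-matrix because $N\mathbf 1>0$.

Suppose that $x=0$. Then $\xi>0$, so $\omega\ge0$ by (9) and $s>\tilde s$ by (8). Since $\rho(I-\Delta+\operatorname{diag}(\tilde s)B)=1$, irreducibility contradicts the saturation of $z$. Therefore $z$ is endemic and $Bx>0$.

Subtracting the two versions of (3) gives $\delta_i\xi_i=\tilde s_i(B\xi)_i-(s_i-\tilde s_i)(Bx)_i$. By (8), this becomes

$$
M\xi+C\omega=-\alpha'e_b,\qquad\alpha'\ge0,\tag{10}
$$

where

$$
M=\Delta-\operatorname{diag}(\tilde s)B+\operatorname{diag}\big(\mu_i(Bx)_i\big),\qquad C=\operatorname{diag}\big(\nu_i(Bx)_i\big).
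$$

By (3), $(M\tilde x)_i=\mu_i(Bx)_i\tilde x_i>0$, so $M$ is an M-matrix.

If the data are unchanged, then $\alpha=\alpha'=0$, and Lemma 2 gives $\xi=\omega=0$. Then $s=\tilde s$ by (8), which proves (a).

For (b), suppose that $\xi_b>0$. Add $\alpha/\xi_b$ to $E_{bb}$ and $\alpha'/\xi_b$ to $M_{bb}$. The hypotheses of Lemma 2 still hold, while (9) and (10) become a homogeneous system with the nonzero solution $(\xi,\omega)$. This is a contradiction. ∎

**Remark 1.** The polar update (2) need not be monotone in $o_i$. At equilibrium, however, division by the stubbornness factor $1-o_i$ produces the monotone equation (5), in which alertness is an additive source. This lets us compare distant equilibria and treat campaigns of any intensity.

### D. Networks with a Toggle Cycle

In this subsection Assumption 3 also holds. We work with a structure slightly more general than a toggle cycle.

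**Definition 2.** A *relay* consists of an even number $m\ge2$ of pairwise disjoint physical paths $P_r$ from $a_r$ to $b_r$, and $m$ pairwise disjoint social paths $Q_r$ from $b_{r-1}$ to $a_r$, with indices modulo $m$. Each path has at least one edge, and $Q_r\setminus\{a_r\}$ meets none of the physical paths except $P_{r-1}$. We call the $a_r$ *sources* and the $b_r$ *outlets*.

Cutting a toggle cycle at its switches gives a relay. Its outlets are the switches from the physical layer to the social layer.

Fix a relay, an outlet $b$, and an intensity $t\in(0,1)$. Number the paths so that $b=b_m=b_0$, and let $\tau\in\{0,te_b\}$. For $K\ge1$ and positive $\eta,\varepsilon_1,\dots,\varepsilon_m$, define the *relay weights* as follows.

- At a source $a=a_r$, set $\beta_{aa}=\delta_a/(\sigma_a(0)-\varepsilon_r)$.
- For each edge $p\to i$ of a path $P_r$, set $\beta_{ii}=\delta_i/\sigma_i(0)-\eta$ and $\beta_{ip}=K\eta$.
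- For each edge $p\to i$ of a path $Q_r$, set $w_{ip}=1$. For every other community $i$, including each outlet, set $w_{ii}=1$.

All remaining entries are zero. Given $K$, Assumption 3 lets us fix $\eta$ so that these weights lie in $\mathcal W$ for all sufficiently small $\varepsilon_r$. We will later perturb them to admissible weights.

For an equilibrium with relay weights, write

$$
y_r=x_{a_r},\qquad d_r=\sigma_{a_r}(0)-s_{a_r}.
$$

**Lemma 3.** *There are constants $H>1$, independent of $K,\eta,\varepsilon_1,\dots,\varepsilon_m$, and $\kappa\in(0,1)$, independent of $\varepsilon_1,\dots,\varepsilon_m$, such that every equilibrium with relay weights in $\mathcal W$ has the following properties.*

*(i) If $y_r>0$, then $d_r=\varepsilon_r$. If the equilibrium is saturated, then $d_r\ge\varepsilon_r$.*

*(ii) Outside the paths $P_r$ we have $x_i=0$. On each edge $p\to i$ of $P_r$,*

$$
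x_i=\frac{K\eta}{\eta+\delta_i/s_i-\delta_i/\sigma_i(0)}\,x_p,\tag{11}
$$

*and the factor lies in $[\kappa,K]$.*

*(iii) If $\tau_{b_r}=0$, then $o_{b_r}=x_{b_r}$. On each edge $p\to i$ of $Q_r$, we have $o_i\le\max\{o_p,x_i\}$.*

*(iv) We have $y_r\le H\varepsilon_r$ and*

$$
d_r\ge\frac{y_r+o_{b_{r-1}}}{H},\tag{12}
$$

$$
d_r\le H\Big(y_r+\max_{i\in P_{r-1}}x_i\Big)\quad\text{if }\tau_{b_{r-1}}=0.\tag{13}
$$

*Proof.* The equilibria for all weights in $\mathcal W$ and both values of $\tau$ form a compact set. The function $(\sigma_i(0)-\sigma_i(o))/o$ extends to a positive continuous function on $[0,1]$. By Lemma 1 and (6), there is therefore $c\in(0,1)$ such that all these equilibria satisfy

$$
s_i\ge c,\qquad1-o_i\ge c,\qquad c(x_i+o_i)\le\sigma_i(0)-s_i\le\frac{x_i+o_i}{c}.\tag{14}
$$

The first claim of (i) follows from (3). The second holds because each diagonal entry of a nonnegative matrix is at most its spectral radius. Equation (3) also gives (ii), with $\kappa=\eta/(\eta+1/c)$.

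Equation (5) gives the claim about outlets in (iii). On an edge $p\to i$ of $Q_r$ we have $\tau_i=0$, and (5) reads

$$
o_i=\frac{(1-\phi_i)(1-o_i)o_p+\phi_ix_i}{(1-\phi_i)(1-o_i)+\phi_i}.
$$

Hence $c(1-\phi_i)o_p\le o_i\le\max\{o_p,x_i\}$.

Iterating the lower bound along $Q_r$ and using (14) gives (12). If $\tau_{b_{r-1}}=0$, iterating the upper bound gives $o_{a_r}\le\max_{i\in Q_r}x_i$. By Definition 2 and (ii), every infected community of $Q_r\setminus\{a_r\}$ lies on $P_{r-1}$, so (14) gives (13). The constant $H$ depends only on $c$, $n$ and the $\phi_i$. Finally, (i) and (12) imply $y_r\le H\varepsilon_r$. ∎

Call an index $r$ *active* if $y_r>0$, and *silent* if $d_r>\varepsilon_r$. For silent $r$, Lemma 3 shows that $x$ vanishes on $P_r$. An equilibrium is *alternating* if the indices of one parity are active and those of the other parity are silent.

**Lemma 4.** *Fix $K$ and $\eta$ as above. If $\max_r\varepsilon_r$ is sufficiently small, then every alternating equilibrium is stable. Moreover, all admissible weights sufficiently close to the relay weights have a stable endemic equilibrium in any prescribed neighborhood of it.*

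*Proof.* Consider a sequence of alternating equilibria with $\max_r\varepsilon_r\to0$. By passing to a subsequence, we may assume that they converge and share the same $\tau$ and active parity. It suffices to show that they are eventually stable. Lemma 3 gives $x\to0$.

Let $J$ be the Jacobian in the variables $(x,v,o)$. Since $\partial x_i^+/\partial v_i=-(Bx)_i\to0$, its limit is triangular when we list the $x_i$ in order along the physical paths, then the $o_i$ in order along the social paths, and then the $v_i$. Apart from the entries for the variables $x_{a_r}$, the limiting diagonal entries are:

- $1-\delta_i+s_i\beta_{ii}\in[0,1)$ for $x_i$, since $s_i\beta_{ii}\le\sigma_i(0)\beta_{ii}<\delta_i$;
- $(1-\tau_i)(1-\phi_i)\in(0,1)$ for $o_i$ when $w_{ii}=1$;
- $(1-\phi_i)(2o_i-o_p)\in(-1,1)$ for $o_i$ with social predecessor $p$, since Lemma 3(iii) gives $0\le o_i\le o_p\le1$ in the limit;
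- $1-\gamma_i-\theta_i\in(-1,1)$ for $v_i$.

Thus every principal submatrix of $J$ that omits all the $x_{a_r}$ eventually has spectral radius less than one.

Now divide the variables into four groups:

1. the $x_{a_r}$ with $r$ silent;
2. the other $x_i$ with $i$ on no active path $P_r$, together with the $o_i$ for $i\in Q_r\setminus\{a_r\}$ and $r$ active;
3. the triples $(x_{a_r},v_{a_r},o_{a_r})$ with $r$ active;
4. all remaining variables.

The matrix $J$ itself is block lower triangular in this order. Indeed, $(Bx)_i=0$ off the active physical paths, and for active $r$ the set $Q_r\setminus\{a_r\}$ meets no active physical path. The second and fourth blocks have just been treated. The first is diagonal, with entries in $[0,1)$ because $d_r>\varepsilon_r$.

The third block is a direct sum of $3\times3$ matrices $A$, one for each active source. Dropping the community index,

$$
I-A=\begin{bmatrix}\beta y_r&\beta y_r&0\\ \theta-\delta&\gamma+\theta&-g\\ -\phi&0&1-\lambda\end{bmatrix},
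$$

where $g=\theta's-\gamma'v\ge0$ and $\lambda=\partial o^+/\partial o$. Eventually $\lambda<1$, and so

$$
\det(I-A)=\beta y_r\big[(\gamma+\delta)(1-\lambda)+g\phi\big]>0 .
$$

The limit of $A$ has a simple eigenvalue $1$ and two eigenvalues in $(-1,1)$. The eigenvalue of $A$ near $1$ is therefore real, and the sign of the determinant places it below $1$. This proves stability.

For the last claim, fix such a stable equilibrium and a norm in which $\|J\|<1$. Let $U$ be a sufficiently small closed ball around the equilibrium, chosen to contain no point with $x=0$. For all sufficiently close weights in $\mathcal W$, the Jacobian has norm uniformly less than one on the convex set $U\cap\Omega$, and the map sends this set into itself. The contraction principle gives the required equilibrium. ∎

We are ready to prove the converse of Theorem 1.

**Theorem 2.** *Let Assumptions 1–3 hold, suppose that there is a toggle cycle, and let $\bar R>1$.*

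*(a) There are admissible weights with $1<R_o^V<\bar R$ for which the uncontrolled system has at least two stable endemic equilibria.*

*(b) Let $b$ be an outlet of any relay, and let $t\in(0,1)$ and $\Lambda>1$. There are admissible weights with $1<R_o^V<\bar R$ such that the systems with $\tau=0$ and $\tau=te_b$ each have a stable endemic equilibrium, and*

$$
\tilde x_b>\Lambda x_b
$$

*for every endemic equilibrium $z$ with $\tau=0$ and every endemic equilibrium $\tilde z$ with $\tau=te_b$.*

*Proof.* For relay weights, the matrix defining $R_o^V$ is triangular after reordering. Its largest diagonal entry is

$$
1+\max_r\frac{\delta_{a_r}\varepsilon_r}{\sigma_{a_r}(0)-\varepsilon_r}.
$$

Hence $1<R_o^V<\bar R$ for small $\varepsilon_r$, and this persists for nearby weights.

(a) Take $\tau=0$ and $K=4H^2$, fix $\eta$, and set $\varepsilon_r=\varepsilon$ for all $r$. Choose a parity. Temporarily set $\beta_{a_ra_r}=0$ for the indices of the other parity, and take a saturated equilibrium of the resulting system. Since $x$ vanishes at the altered sources, this is also an equilibrium for the unaltered relay weights, and $x$ vanishes on their paths.

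For $r$ of the chosen parity, saturation of the altered system gives $d_r\ge\varepsilon$. Hence $y_r\ge\varepsilon/H$ by (13). By Lemma 3, (7) and (14), we have $\sigma_i(0)-s_i=O(\varepsilon)$ for every $i$. For small $\varepsilon$, every factor in (11) is therefore at least $K/2>1$. It follows that

$$
o_{b_r}=x_{b_r}\ge\frac K2\,y_r\ge2H\varepsilon .
$$

Now (12) gives $d_{r+1}\ge2\varepsilon$, so the equilibrium is alternating. The two parities give two distinct alternating equilibria, and Lemma 4 proves (a).

(b) Take $K=1$, fix $\eta$, and set $\varepsilon_r=\varepsilon^r$ for $r=1,\dots,m$. Choose $\varepsilon$ small enough for the preceding requirements and for Lemma 4, and such that

$$
\varepsilon<\min\Big\{\frac{\kappa^n}{2H^2},\ \frac tH\Big\}.
$$

By (11), $\max_{i\in P_r}x_i=y_r$ and $x_{b_r}\ge\kappa^ny_r$. At a saturated equilibrium, two implications hold for $r=2,\dots,m$:

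- If $y_{r-1}=0$, then $y_r\ge\varepsilon^r/H$, by (13) and saturation.
- If $y_{r-1}\ge\varepsilon^{r-1}/(2H)$, then (12) gives $d_r\ge\kappa^n\varepsilon^{r-1}/(2H^2)>\varepsilon^r$, so $r$ is silent.

First let $\tau=0$. Then (13) gives $\varepsilon\le H(y_1+y_m)$, while $y_m\le H\varepsilon^m\le\varepsilon/(2H)$. Thus $y_1\ge\varepsilon/(2H)$. By the two implications, the odd indices are active and the even ones are silent. Since $m$ is even, $x_b=0$.

Next let $\tau=te_b$. Then $o_b\ge t$ by (2), so $d_1\ge t/H>\varepsilon$ by (12). Now the odd indices are silent and the even ones are active. In particular,

$$
x_b\ge\chi:=\kappa^n\varepsilon^m/H>0 .
$$

In both cases, saturated equilibria exist by Lemma 1, and we have shown that they are alternating. Lemma 4 gives stable endemic equilibria of both systems for all sufficiently close admissible weights.

Finally, let admissible weights converge to the relay weights. Their endemic equilibria are saturated, so every limit point is a saturated equilibrium for the relay weights. By compactness of $\Omega$, the supremum of $x_b$ over the endemic equilibria with $\tau=0$ tends to zero. Likewise, the infimum of $\tilde x_b$ over those with $\tau=te_b$ is eventually at least $\chi/2$. This proves (b). ∎

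The mechanism is easiest to see for $m=2$. An outbreak along $P_1$ keeps the source $a_2$ alarmed, which protects the target $b$ downstream of $a_2$. The campaign in $b$ travels along $Q_1$ and ends that outbreak. The source $a_2$ then relaxes and exports infection to $b$.

Theorems 1 and 2 combine into the following characterization.

**Corollary 1.** *Under Assumptions 1–3, the following are equivalent.*

1. *There is no toggle cycle.*
2. *For all admissible weights, no campaign in a single community raises its endemic infection level.*
3. *For all admissible weights, the uncontrolled system has at most one endemic equilibrium.*
4. *For all admissible weights, the uncontrolled system has at most one stable endemic equilibrium.*

### E. Bidirectional Layers

It is argued in [3] that physical links should be bidirectional, although their two weights may differ. In this case, cycles with four switches already decide the criterion.

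**Proposition 1.** *Let $\mathcal G_D$ be bidirectional. A toggle cycle exists if and only if the communities can be partitioned into two sets $X_1,X_2$, each connected in $\mathcal G_D$, such that some social edge from $X_1$ to $X_2$ is disjoint from some social edge from $X_2$ to $X_1$. This can be decided in polynomial time.*

*Proof.* Given such edges $b_1\to a_2$ and $b_2\to a_1$, with $a_r,b_r\in X_r$, join $a_r$ to $b_r$ by a physical path inside $X_r$. This gives a cycle with four switches.

Conversely, take the paths $P_r,Q_r$ of a toggle cycle. By adding adjacent vertices one at a time, extend $P_1,\dots,P_m$ to a partition of $[n]$ into physically connected parts. Contract the parts, and choose a leaf of a spanning tree of the resulting graph. Let $X_1$ be this part, with $P_r\subseteq X_1$, and let $X_2$ be its complement. Both sets are connected. The disjoint paths $Q_{r+1}$ and $Q_r$ run from $X_1$ to $X_2$ and from $X_2$ to $X_1$, respectively, so they contain the required edges.

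It therefore suffices to test, for each pair of disjoint social edges $b_1\to a_2$ and $b_2\to a_1$, whether there are disjoint physical paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$. This two-paths problem is solvable in polynomial time in undirected graphs [15]. ∎

When both layers are bidirectional, a toggle cycle anywhere in the network affects every possible target.

**Theorem 3.** *Let Assumptions 1–3 hold, and let both layers be bidirectional. If there is no toggle cycle, no community's own campaign raises its endemic infection level, for any admissible weights. Otherwise, the conclusion of Theorem 2(b) holds for every community $b$, with weights depending on $b$.*

*Proof.* The first claim is Theorem 1. For the second, we show that every $b$ is an outlet of a relay.

Take $X_1,X_2$ and the two social edges from Proposition 1. Extend these two edges to a partition $Y_1,Y_2$ of $[n]$ into socially connected sets. All four intersections $X_p\cap Y_q$ are nonempty. Relabel the sets so that $b\in X_2\cap Y_1$, and put $b_2=b_0=b$. Choose

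$$
a_1\in X_1\cap Y_1,\qquad b_1\in X_1\cap Y_2,\qquad a_2\in X_2\cap Y_2,
$$

together with physical paths $P_r\subseteq X_r$ from $a_r$ to $b_r$ and social paths $Q_r\subseteq Y_r$ from $b_{r-1}$ to $a_r$. Make these choices so that the total length is minimal.

The four endpoints are distinct, so every path has an edge. A common vertex of $P_r$ and $Q_r$ other than $a_r$ would lie in $X_r\cap Y_r$. It could then replace $a_r$ and shorten both paths. Hence no such vertex exists, and the paths form a relay. ∎

**Corollary 2.** *There is no toggle cycle if $n\le3$ or if either layer is a bidirectional star. If $n\ge4$, both layers are bidirectional, and $\mathcal G_D$ is 2-connected, then there is no toggle cycle if and only if $\mathcal G_O$ is a star.*

*Proof.* A toggle cycle contains two disjoint edges of each layer, which proves the first claim. A connected graph on at least four vertices that is not a star has two disjoint edges. Given two such social edges, Menger's theorem provides two disjoint physical paths joining the ends of one to the ends of the other. Together they form a cycle with four switches. ∎

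Thus routing all communication through one community excludes backfiring on every strongly connected physical network. Under the hypotheses of Corollary 2 and Assumption 3, no other social topology gives this guarantee for all weights.

## IV. Numerical Example

The proof of Theorem 2 uses small infection levels in order to cover all response functions. The following example, which is not used in the proofs, shows that the effect can be large.

Take the physical path $1-2-3-4$ and the social path $2-3-4-1$. The cycle $1\to2\to3\to4\to1$, with alternately physical and social edges, is a toggle cycle. Use the responses of [3] quoted in Section III-A, with $\delta_i=\phi_i=0.1$, and let the nonzero weights be

$$
\beta_{11}=0.2,\quad\beta_{33}=\tfrac16,\quad\beta_{21}=\beta_{43}=0.35,\quad\beta_{22}=\beta_{44}=0.1,
$$

$$
w_{14}=w_{22}=w_{32}=w_{44}=1 .
$$

Saturation requires $s_1\le0.5$ and $s_3\le0.6$, with equality at an infected source.

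Without a campaign, equations (3)–(5) at a saturated equilibrium give successively $x_3\le0.0754$, $o_4\le0.191$, $x_1\ge0.078$, $o_2\ge0.19$, and $o_3\ge0.167$. Hence $s_3<0.6$ and $x_3=0$. With $\tau_4=0.05$, equation (5) gives $o_4\ge0.344$ and $o_1\ge0.297$. Hence $s_1<0.5$ and $x_1=0$.

The remaining equations can be solved one community at a time. The rounded values are as follows.

| $\tau_4$ | Infection levels $x$ | Opinions $o$ |
|---|---|---|
| $0$ | $(0.189,\ 0.289,\ 0,\ 0)$ | $(0.019,\ 0.289,\ 0.252,\ 0)$ |
| $0.05$ | $(0,\ 0,\ 0.075,\ 0.131)$ | $(0.366,\ 0,\ 0.008,\ 0.431)$ |

The campaign in community 4 removes the epidemic from communities 1 and 2, and raises its own infection level from zero to about 13%. By the limit argument in Theorem 2, all endemic equilibria remain close to these values when the unused edges receive sufficiently small positive weights.

## V. Conclusion

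We have characterized the strongly connected bilayer topologies on which, for some weights, an alertness campaign can harm its own target. Under the stated monotonicity and nondegeneracy assumptions, they are exactly the topologies with a toggle cycle. They are also exactly those that can support two stable endemic equilibria.

These results concern equilibria and their local stability. They do not assert global convergence in the absence of toggle cycles, nor backfiring for every choice of weights in their presence. One remaining problem is to bound the effect for given weights. Another is to decide whether a toggle cycle always yields one with exactly four switches when both layers are strongly connected but neither is bidirectional.
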